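# A short proof of the Ležański–Polyak–Łojasiewicz condition in a separation problem for a reachable set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the reachable set of a linear control system misses a convex target $M_0+B_r(0)$ can be decided by minimizing a support function on the unit sphere. Suppose that the reachable set and $M_0$ are strongly convex and that the minimum is negative. It is known that the function then satisfies the Ležański–Polyak–Łojasiewicz condition on the part of the sphere where it is nonpositive, and that its gradient is Lipschitz near the sphere. We prove this theorem, with the same constants, directly from the definitions. The proof uses no optimality condition and no structure theorem on strongly convex sets.

**Keywords:** reachable set, support function, strong convexity, Ležański–Polyak–Łojasiewicz condition, gradient projection method.

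## Introduction

Let $A\in\mathbb R^{n\times n}$, and let $U\subset\mathbb R^n$ be a compact set with $0\in U$. The states that the system $x'\in Ax+U$, $x(0)=0$, can reach at time $t$ form the convex compact set
$$
M(t)=\int_0^t e^{As}U\,ds. \tag{1}
$$
We are concerned with the first of the two problems posed in [1].

**Problem.** Given $t$ and a convex compact set $M\subset\mathbb R^n$, decide whether $M(t)$ and $M$ are disjoint.

We write $(x,y)$ for the inner product, $B_\rho(c)$ for the closed ball with center $c$ and radius $\rho$, and $S_1$ for the unit sphere. The support function of a nonempty compact set $K$ and its set of supporting elements are
$$
s(p,K)=\max_{x\in K}(p,x),\qquad K(p)=\{x\in K:(p,x)=s(p,K)\}.
$$
When $K(p)$ is a single point, we identify it with that point. The set $K$ is *strongly convex with radius* $\rho>0$ if it is an intersection of closed balls of radius $\rho$.

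For $p\in S_1$, let $P_{T_p}z=z-(p,z)p$ be the projection of $z$ onto the tangent subspace of the sphere at $p$. Let $f$ be differentiable near $S_1$, and let $S$ be a nonempty sublevel set of $f|_{S_1}$. The *Ležański–Polyak–Łojasiewicz (LPL) condition* on $S$ with constant $\mu>0$ [2, §3.2] is the inequality
$$
\|P_{T_p}f'(p)\|^2\ge\mu\Bigl(f(p)-\min_S f\Bigr),\qquad p\in S. \tag{2}
$$

Theorem 1 below is the main theorem of [1]. The proof there obtains (2) from the necessary condition for an extremum on the sphere, the fact that the gradient at the minimizer is the supporting element of least norm, and a factorization whose two factors are estimated separately. Its Lipschitz bound rests on the strong convexity of a Minkowski sum, a Lipschitz criterion for strong convexity, and an inequality for normalized vectors. We need none of these. Condition (2) follows in two lines from the Cauchy–Schwarz inequality and Pythagoras' theorem. The Lipschitz bound follows from the formula for the distance between the center of a ball and a point of a segment.

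The ingredients are not new. The bound $\|z\|\ge|J|$ in Step 1 is weak duality for the nearest point problem. In the language of margins of linear classifiers, Dohmatob [3] obtained the analogue of (2) for finite sets, with the same constant, and Step 1 should be regarded as the support function form of his estimate. In Step 2, the ball around a point of a segment and the resulting supporting inequality are classical; see [4], and [5, Lemma 2.2], [6] for recent accounts. The device of adding two such inequalities without normalizing the vectors is taken from [7, Lemma 18]. Our contribution is to combine these observations into a proof of the whole theorem from the definitions. The same minimization problem is studied in [8, 9]. Only the abstracts of those two papers were available to us, so the comparison above is with [1].

## Main result

We keep the assumptions of [1]. Fix $t\in[0,T]$, and suppose that $M(t)$ is strongly convex with radius $R_T$. Suppose also that $M=M_0+B_r(0)$, where $r>0$ and $M_0$ is strongly convex with radius $R_0$. Put
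$$
Z=M(t)+(-M_0),\qquad R=R_T+R_0,\qquad f(p)=s(p,Z),
$$
and consider the problem
$$
J=\min_{p\in S_1}f(p). \tag{3}
$$
On the sphere we have $s(p,M(t))+s(p,-M)=f(p)+r$. By the separation theorem, $M(t)\cap M=\varnothing$ exactly when $J<-r$.

**Theorem 1.** *Under these assumptions, let $J<0$ and $\varepsilon\in(0,1)$. Then $f$ is differentiable on $\mathbb R^n\setminus\{0\}$ and satisfies (2) on $S=\{p\in S_1:f(p)\le0\}$ with $\mu=|J|$. Its gradient is Lipschitz with constant $L_1=R/(1-\varepsilon)$ on $\{p:\|p\|\ge1-\varepsilon\}$, and in particular on the $\varepsilon$-neighborhood of $S_1$.*

**Proof.** *Step 1: the LPL condition.* Let $p_0$ solve (3). Every $z\in Z$ satisfies $-\|z\|\le(p_0,z)\le J$, so $\|z\|\ge|J|$. If $p\in S$ and $z\in Z(p)$, then $(p,z)=f(p)\in[J,0]$, and hence
$$
\|P_{T_p}z\|^2=\|z\|^2-f(p)^2\ge J^2-Jf(p)=|J|\,\bigl(f(p)-J\bigr). \tag{4}
$$
This is (2), since the next step shows that $z=f'(p)$.

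*Step 2: the gradient.* Let $K$ be strongly convex with radius $\rho$. Take $p,q\ne0$, $x\in K(p)$ and $y\in K(q)$. For $\lambda\in(0,1)$ put
$$
m=(1-\lambda)x+\lambda y,\qquad \delta=\frac{\lambda(1-\lambda)}{2\rho}\|x-y\|^2 .
$$
For every ball $B_\rho(c)\supset K$ we have
$$
\|m-c\|^2=(1-\lambda)\|x-c\|^2+\lambda\|y-c\|^2-2\rho\delta\le\rho^2-2\rho\delta ,
$$
so $\|m-c\|\le(\|m-c\|^2+\rho^2)/(2\rho)\le\rho-\delta$. Thus $m+\delta p/\|p\|$ lies in all these balls, and therefore in $K$. Its inner product with $p$ is at most $(p,x)$, that is, $\delta\|p\|\le\lambda(p,x-y)$. Dividing by $\lambda$ and letting $\lambda\to0$, we get
$$
\|p\|\,\|x-y\|^2\le2\rho\,(p,x-y).
$$
Add the same inequality with $p,x$ and $q,y$ interchanged. The Cauchy–Schwarz inequality then gives
$$
\|x-y\|\le\frac{2\rho\,\|p-q\|}{\|p\|+\|q\|}.
$$
Taking $q=p$ shows that $K(p)$ is a single point.

Apply this to $K=M(t)$ and $K=-M_0$. A linear function is maximized over a sum of sets term by term, so $Z(p)=M(t)(p)+(-M_0)(p)$. By the triangle inequality,
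$$
\|Z(p)-Z(q)\|\le\frac{2R\,\|p-q\|}{\|p\|+\|q\|}. \tag{5}
$$
Finally, the inequalities $f(q)\ge(q,Z(p))$ and $f(p)\ge(p,Z(q))$ give
$$
0\le f(q)-f(p)-(q-p,Z(p))\le\bigl(q-p,\,Z(q)-Z(p)\bigr). \tag{6}
$$
By (5), the right side is $O(\|q-p\|^2)$ as $q\to p$, so $f'(p)=Z(p)$. For $\|p\|,\|q\|\ge1-\varepsilon$, inequality (5) yields the constant $R/(1-\varepsilon)$. $\square$

**Remark 1.** Step 1 applies to any nonempty compact set $Z$ with $J<0$ and to any choice of supporting element. In the setting of the theorem, (4) also shows that the tangential gradient does not vanish where $f=0$. Hence, for $n\ge2$, the set $S$ is a $C^1$ surface with boundary $\{p\in S_1:f(p)=0\}$, as the definition of the LPL condition in [1] presupposes.

**Remark 2.** Step 2 replaces results that [1] quotes without proof, from which it is known that $f'(p)=Z(p)$ and that $f'$ is $R$-Lipschitz on $S_1$. If these facts are granted, the whole proof consists of Step 1 and one more sentence: for $\|p\|\ge1-\varepsilon$ we have $f'(p)=f'\bigl(\pi(p)/(1-\varepsilon)\bigr)$, where $\pi$ is the metric projection onto $B_{1-\varepsilon}(0)$, which is nonexpansive.

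In [1], linear convergence of the gradient projection method is deduced from Theorem 1 by citing general convergence theorems. For completeness we give a direct derivation. Its first step follows the proof of [2, Theorem 2].

**Corollary 1.** *Under the assumptions of Theorem 1, let $p_0$ solve (3), let $0<\tau\le1/(2R)$, and let $p_1\in S$. Then the points*
$$
p_{k+1}=\frac{p_k-\tau f'(p_k)}{\|p_k-\tau f'(p_k)\|},\qquad k\ge1,
$$
*are well defined and belong to $S$. With $\theta=2/(2+\tau|J|)$, we have*
$$
f(p_k)-J\le|J|\,\theta^{k-1},\qquad \|p_k-p_0\|^2\le4\,\theta^{k-1}.
$$

**Proof.** Let $p\in S$, and put $z=f'(p)$, $C=1/\tau$ and $N=\|Cp-z\|$. Then $N\ge(p,Cp-z)=C-f(p)\ge C$, so the next iterate $q=(Cp-z)/N$ is defined. By (5), (6) and $C\ge2R$,
$$
f(q)\le(q,z)+R\|q-p\|^2\le(q,z)+C\bigl(1-(p,q)\bigr)=C-N\le0 .
$$
Thus $q\in S$. Since $\|z\|\ge|J|$, we have $N^2\ge C^2-2Cf(p)+J^2$. Consequently,
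$$
f(q)-J\le\frac{(C-J)^2-N^2}{C-J+N}\le\frac{2C\,(f(p)-J)}{2C+|J|}=\theta\,\bigl(f(p)-J\bigr).
$$
Together with $f(p_1)-J\le|J|$, this proves the first estimate.

For $p\in S_1$, subadditivity and homogeneity of $f$ give $f(p)+J\ge f(p+p_0)\ge J\|p+p_0\|$. Hence
$$
f(p)-J\ge|J|\bigl(2-\|p+p_0\|\bigr)=\frac{|J|\,\|p-p_0\|^2}{2+\|p+p_0\|}\ge\frac{|J|}{4}\|p-p_0\|^2,
$$
and the second estimate follows from the first. $\square$
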